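# Exact Greedy Training of Affine Coupling Flows Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine coupling flow can be trained one block at a time: earlier blocks are frozen, and the next rotation and coupling are chosen to lower the Kullback–Leibler loss as much as possible. Draxler, Wahl, Schnörr and Köthe showed that this procedure makes progress until the model equals the target, and conjectured that the loss tends to zero. We disprove the conjecture for the exact procedure, which has no sampling, optimization or network approximation error. For every $\eta>0$ we construct a continuous, bounded, positive density on the plane, with all moments finite, whose greedy run is unique and consists of smooth blocks. Every model in this run stays at total variation distance at least $1-\eta$ from the target. Targets on which convergence fails are dense in $L^1$. The proof successively refines the target: each localized correction steers one new block and leaves the earlier blocks almost unchanged.

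**Keywords:** normalizing flows, greedy layer-wise training, multigrade refinement, relative entropy.

**MSC codes:** 68T07, 62G07, 41A46.

## 1 Introduction

Normalizing flows represent a distribution as the image of a Gaussian under an invertible network. Affine coupling flows, such as RealNVP and Glow [5, 12], are widely used because their inverses and Jacobian determinants are explicit. Optimizing a deep flow is a nonconvex problem. A single block is much easier: once its rotation is fixed, the best coupling standardizes the active variable conditionally on the passive one [6].

This suggests building the flow greedily. At each step one freezes the existing blocks, chooses the best rotation, and appends the standardizing block. Draxler, Wahl, Schnörr and Köthe [8] proved that the gain available to one more block vanishes only when the model is exact, and that this gain tends to zero along the greedy sequence. On the basis of experiments, they conjectured that their construction converges in Kullback–Leibler (KL) divergence.

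Strict decrease at each step does not determine the limit of the loss. The same difficulty arises in multigrade regression, where Zhang, Shen and Xu [18] obtained convergence by iterating localized, pointwise dominated corrections on top of frozen layers.

The objective of this paper is to decide the conjecture for the exact greedy rule. Theorem 2.1 shows that it is false: the model can remain nearly singular to the target forever. Every block in the counterexample is the unique global optimum, so the failure cannot be attributed to inexact optimization or to tie-breaking.

Section 2 states the results, explains the mechanism and reviews earlier work. Section 3 reduces Theorem 2.1 to a one-step refinement result, Theorem 3.4. Section 4 proves that result, and Section 5 concludes.

## 2 Greedy refinement of coupling flows

### 2.1 Failure of exact greedy training

Let $\gamma$ be the standard Gaussian density on $\mathbb R^2$, and write $D(f)=\mathrm{KL}(f\|\gamma)$. For a direction $\theta\in\mathbb R/\pi\mathbb Z$, put $u_\theta=(\cos\theta,\sin\theta)$ and $v_\theta=(-\sin\theta,\cos\theta)$. The *coordinates of $\theta$* are defined by $x=au_\theta+bv_\theta$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure $d\rho$.

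For a positive function $g$ on $\mathbb R$ with finite moments $\mu_j=\int a^jg\,da$, $j=0,1,2$, define

$$
m=\frac{\mu_1}{\mu_0},\qquad \sigma^2=\frac{\mu_2}{\mu_0}-m^2,\qquad H(g)=\frac{\mu_0}{2}\bigl(m^2+\sigma^2-1-\log\sigma^2\bigr)\ge0.
$$

The quantities $m,\sigma,H$ are analytic functions of the three moments.

An *affine coupling block* in direction $\theta$ is a map $(a,b)\mapsto(e^{s(b)}a+t(b),b)$. Since $\gamma$ is rotation invariant, this is equivalent to a rotation followed by a coupling layer. Applied to a density $f$, the block changes $D(f)$ by

$$
\int\Bigl(\tfrac12(e^sa+t)^2-\tfrac12a^2-s\Bigr)f .
$$

Minimizing on each line gives $T(a,b)=((a-m(b))/\sigma(b),b)$, where $m(b)$ and $\sigma(b)$ belong to $f(\cdot,b)$. The image density is $S_\theta f(a,b)=\sigma f(\sigma a+m,b)$, and

$$
D(S_\theta f)=D(f)-\Delta_\theta(f),\qquad \Delta_\theta(f):=\int H(f(\cdot,b))\,db. \tag{2.1}
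$$

We call $\Delta_\theta(f)$ the *gain* and put $\Delta(f)=\sup_\theta\Delta_\theta(f)$. This is the quantity $\Delta^*_{\rm affine}$ of [8].

A *greedy run* for a target $p$ is a sequence of *states*

$$
p_0=p,\qquad p_n=S_{\theta_n}p_{n-1},\qquad \theta_n\in\operatorname*{arg\,max}_\theta\Delta_\theta(p_{n-1}),
$$

with corresponding blocks $T_n$. Its $n$th *model* $q_n$ is the image of $\gamma$ under $(T_n\circ\cdots\circ T_1)^{-1}$. In particular, $\mathrm{KL}(p\|q_n)=D(p_n)$.

**Theorem 2.1.** *For every $\eta\in(0,1)$ there is a continuous, bounded, strictly positive probability density $p$ on $\mathbb R^2$, with all moments finite and $D(p)<\infty$, such that:*

1. *The target $p$ has exactly one greedy run, and its blocks are $C^\infty$ diffeomorphisms.*
2. *For every $n\ge1$, $\int\min(p,q_n)\le\eta$.*

Thus the total variation distance is always at least $1-\eta$. The Bretagnolle–Huber inequality $\int\min(p,q)\ge\frac12e^{-\mathrm{KL}(p\|q)}$ [2] gives

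$$
\mathrm{KL}(p\|q_n)\ge\log\frac1{2\eta}\qquad\text{for all }n\ge1 .
$$

Meanwhile $\Delta(p_n)\to0$ by (2.1). A vanishing one-block gain is therefore compatible with an arbitrarily large limiting loss.

**Corollary 2.2.** *Consider the targets that have the regularity stated in Theorem 2.1, satisfy its first conclusion, and have $\inf_{n\ge1}\|p-q_n\|_1>0$. They are $L^1$-dense among all probability densities on $\mathbb R^2$.*

These results concern the unrestricted rule (2.1). The formal definition in [8] asks that blocks be globally $L$-bi-Lipschitz. Read literally, that condition makes the conjecture false for a simple reason. Letting $|a|\to\infty$ in the Lipschitz inequality forces $s$ to be constant, and flows with constant Jacobian are not universal in KL, as [8] itself proves. The rule (2.1) is the one used to derive and illustrate the construction in [8], and it has no such obstruction. We do not treat intermediate rules with clipped scales, or dimensions above two.

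### 2.2 Understanding the construction

In [18], each correction is built from localized cutoffs and is pointwise dominated by the function it modifies. Earlier grades stay frozen, so a one-step theorem can be iterated to a uniform limit. We borrow the use of localized cutoffs, in a similar iteration that acts on the target instead of the network.

The target begins with thin stripes, which carry a large loss. A greedy block ignores them as long as the density obtained by averaging out the stripes offers a larger gain in another direction. We add a very small oscillating cutoff aligned with that other direction. The optimal block responds with a small, rapidly oscillating shift. This shift is large compared with the stripe width, so it cuts the stripes into finer ones.

The finer stripes offer even less gain, and the next block ignores them too. Each cutoff is placed where its oscillation is transverse to the lines used by the earlier blocks, so those blocks barely change. The corrections are uniformly summable, which keeps the limiting target continuous.

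### 2.3 Related work

**Expressive power of coupling flows.** Teshima et al. [17] proved universality in the weak topology. Koehler, Mehta and Risteski [13] proved it in Wasserstein distance and raised the question of approximation in KL. Lee et al. [14] treated log-concave targets with well-conditioned blocks and Gaussian padding. These results concern the existence of a good flow, whereas ours concerns a training rule.

**Greedy training.** Draxler, Schnörr and Köthe [7] obtained rates for the covariance part of the loss. The closest work is [8], described above. For the related Gaussianization procedure, Chen and Gopinath [3] proved weak convergence. In projection pursuit regression, Jones [11] confirmed Huber's conjecture [10] that greedy fitting converges in $L^2$. Theorem 2.1 shows that the analogous statement fails for affine coupling flows.

**Oscillatory constructions.** Several ingredients have classical antecedents. Successively faster perturbations go back to Nash [15], and we describe them by two-scale limits [1]. Hiding a transported density by ever finer mixing is the mechanism of Depauw's example [4]. That line integrals barely detect transverse oscillations is familiar from tomography [16]. We prove the versions needed here.

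## 3 Proof of Theorem 2.1

### 3.1 Proof strategy

We construct smooth targets whose first $K$ greedy steps are under control, and then increase $K$. The induction needs three definitions. Put $\ell(x)=\log^2(2+|x|)$.

**Definition 3.1.** A family of smooth functions is *tempered* if each partial derivative, including that of order zero, is bounded by a polynomial in $|x|$ common to the family. The functions may depend on parameters in bounded intervals or in $\mathbb T$, and derivatives in these parameters are then included. A family $e^{-V}$ is *admissible* if $V$ is tempered and

$$
c\ell-C\le V\le C\ell
$$

with common constants $c,C>0$. A single function is a family with one member.

Admissible densities have all moments finite, and $\gamma$ is not admissible. Lemma 4.2 will show that $S_\theta$ preserves admissibility and that $\Delta_\theta$ is smooth in $\theta$.

**Definition 3.2.** An admissible density $p$ is *regular to depth $K$* if, for each $1\le k\le K$, the function $\theta\mapsto\Delta_\theta(p_{k-1})$ has a unique maximizer, with negative second derivative there. Its *gap functions* are

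$$
g_k(\theta)=\Delta(p_{k-1})-\Delta_\theta(p_{k-1}).
$$

Pull the vector $u_\theta$ at the point $x$ back by $T_K\circ\cdots\circ T_k$, and call its direction $\vartheta_k(x,\theta)$. The *margin* is

$$
\operatorname{mar}(x,\theta)=\min_{1\le k\le K}g_k(\vartheta_k(x,\theta)),
$$

with value $1$ if $K=0$.

The margin is continuous. It measures how unattractive a stripe of direction $\theta$ at $x$ would have been to the earlier steps.

A *profile* is an admissible function $P(x,\rho)$, with parameter $\rho\in\mathbb T$ and total integral one, together with a direction $\theta_P$. In the coordinates of $\theta_P$, set

$$
\lambda_P=\int P\,d\rho,\qquad \omega(P)=\iint\min(P,\lambda_P)\,dx\,d\rho,
$$

$$
G_P(\varphi)=\iint H\bigl(a\mapsto P(a,b,\rho+\varphi a)\bigr)\,d\rho\,db .
$$

Small $\omega(P)$ means pronounced stripes. The function $G_P$ will describe the gains in directions nearly parallel to them.

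**Definition 3.3.** Let $p^N$ be densities regular to depth $K$, with $\sup_ND(p^N)<\infty$ and $K$th states $f_N$. They form a *laminated sequence of depth $K$ with profile $P$* if the following hold.

- **(L1)** There are unit vectors $v_N\to v_{\theta_P}$ such that $f_N(x)-P(x,Nv_N\cdot x)\to0$ locally uniformly. Also, $f_N\le Ce^{-c\ell}$ uniformly in $N$.
- **(L2)** $\sup_\varphi G_P(\varphi)<\Delta(\lambda_P)$.
- **(L3)** For some nonempty open interval $J$, there is an open subset $O$ of $\{x:v_{\theta_P}\cdot x\in J\}\times\mathbb T$ of full measure with the following property. For each $\theta\ne\theta_P$ and compact $E\subset O$, there is $\varepsilon>0$ such that, for all large $N$, the margin of $p^N$ at $(x,\theta)$ is at least $\varepsilon$ whenever $(x,Nv_N\cdot x)\in E$.

We repeatedly use *averaging*. If $\Phi$ is continuous and $\sup_\rho|\Phi(\cdot,\rho)|$ is integrable, then $\int\Phi(x,\xi\cdot x+\alpha)\,dx\to\iint\Phi$ as $|\xi|\to\infty$, uniformly in $\alpha$. This follows from trigonometric approximation and the Riemann–Lebesgue lemma.

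**Theorem 3.4 (one-step refinement).** *Let $(p^N)$ be a laminated sequence of depth $K$ with profile $P$, and let $0<\kappa\le\frac14$. For every sufficiently large $N$, writing $p=p^N$, there is a laminated sequence $(\tilde p^M)$ of depth $K+1$, with profile $\tilde P$, that has the following properties.*

1. *Pointwise domination: $\limsup_M\|\tilde p^M/p-1\|_\infty\le\kappa$.*
2. *Frozen blocks: for $k\le K$, the $k$th direction of $\tilde p^M$ converges to that of $p$, and its functions $m,\log\sigma$ converge to those of $p$ in $C^\infty_{\rm loc}$. Uniformly in the direction, $\tilde g_k^M\ge(1-\kappa)g_k-o(1)$.*
3. *Persistence of the stripes: $\omega(\tilde P)\le\omega(P)+\kappa$.*

### 3.2 Main argument

The passage to the limit uses one lemma. Write $\|f\|_*=\int(1+|x|^2)|f|$.

**Lemma 3.5.** *Let $f_j,f$ be positive densities with $f_j\to f$ in $L^1$ and $D(f_j)\to D(f)<\infty$. If $\theta_j\to\theta$, then*

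$$
\Delta_{\theta_j}(f_j)\to\Delta_\theta(f),\qquad S_{\theta_j}f_j\to S_\theta f\ \text{ in }L^1,\qquad D(S_{\theta_j}f_j)\to D(S_\theta f).
$$

*Proof.* After rotating $f_j$, we may assume $\theta_j=\theta$. We may also pass to subsequences. Put $\phi(t)=t\log t-t+1\ge0$. By Scheffé's lemma, $\gamma\phi(f_j/\gamma)$ converges in $L^1$. Young's inequality gives

$$
\tfrac14|x|^2f_j\le\gamma\phi(f_j/\gamma)+\gamma e^{|x|^2/4},
$$

so $\|f_j-f\|_*\to0$.

Along a subsequence, the restrictions to almost every line converge in $L^1$, together with their moments. Hence $S_\theta f_j\to S_\theta f$ in $L^1$. Fatou's lemma gives $\liminf\Delta_\theta(f_j)\ge\Delta_\theta(f)$ and $\liminf D(S_\theta f_j)\ge D(S_\theta f)$. By (2.1), the sum of these two sequences converges to the sum of the right-hand sides. Each therefore converges. ∎

*Proof of Theorem 2.1.* **Initialization.** Take the admissible density $\lambda_0\propto\exp(-\log^2(2+|x|^2))$. Choose a smooth positive $h$ on $\mathbb T$ with mean one and $\int\min(h,1)<\eta^2/32$. Set

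$$
P_0(x,\rho)=\lambda_0(x_1,x_2-R)\,h(\rho),\qquad\theta_{P_0}=0 .
$$

The function $G_{P_0}$ does not depend on $R$, and it is bounded by (4.1) below. On the other hand, $\Delta_{\pi/2}(\lambda_{P_0})\ge R^2/2$. So (L2) holds for large $R$, and the normalized functions $P_0(x,Nx_2)$ form a laminated sequence of depth zero.

**Iteration.** Fix $\kappa_K>0$ with $\sum_{K\ge0}\kappa_K\le\eta^2/32$, and apply Theorem 3.4 repeatedly. Let $p^{(K)}$ be the member selected from the sequence of depth $K$, and let $P_K$ be the profile of that sequence. Then $\omega(P_K)\le\eta^2/16$.

For any profile $P$, any $A\ge1$ and any $x$, the set $\{\rho:P>A\lambda_P\}$ has measure at most $1/A$. Outside it, $P\le A\min(P,\lambda_P)$. Taking $A=4/\eta$ gives

$$
\iint\min(P_K,\gamma)\le A^{-1}+A\,\omega(P_K)\le\eta/2. \tag{3.1}
$$

Once $p^{(K)}$ is selected, choose $e_K>0$ so that each set $\{g_k^{(K)}\le4e_K\}$, $k\le K$, has diameter at most $2^{-K}$. Require also $e_K\le e_{K-1}/2$ when $K\ge1$. Then select $p^{(K+1)}$ far enough along its sequence that Theorem 3.4 applies to it and the following hold.

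- **(a)** $\|p^{(K+1)}/p^{(K)}-1\|_\infty\le2\kappa_K$.
- **(b)** For $k\le K$, the $k$th direction changes by at most $2^{-K}$, and so do $m$ and $\log\sigma$ in $C^K([-K,K])$. Moreover, $\|q_k^{(K+1)}-q_k^{(K)}\|_1\le\kappa_K$.
- **(c)** For $k\le K$, $g_k^{(K+1)}\ge(1-\kappa_K)g_k^{(K)}-e_K$.
- **(d)** $\int\min\bigl(p^{(K+1)},q_{K+1}^{(K+1)}\bigr)\le3\eta/4$.

The last part of (b) is possible by Scheffé's lemma. Condition (d) is possible by a change of variables, (L1), averaging and (3.1).

**The limit.** By (a), $\log(p^{(K)}/p^{(0)})$ converges uniformly. The limiting density $p$ is continuous and lies between two positive multiples of $p^{(0)}$. It therefore has the stated regularity, and $D(p^{(K)})\to D(p)$.

By (b), the $n$th directions converge to some $\theta_n$, and the $n$th blocks converge to a smooth block $T_n$. Define $p_n=S_{\theta_n}p_{n-1}$. Induction on $n$ with Lemma 3.5 shows that the $n$th states converge to $p_n$ in $L^1$, with convergence of $D$, and that the gains converge uniformly in the direction. Hence $\theta_n$ maximizes $\Delta_\theta(p_{n-1})$. The convergence of line moments in that lemma identifies $T_n$ as the standardizing block.

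For $K\ge n$, condition (c) gives $g_n\ge\frac12g_n^{(K)}-2e_K$. The zero set of $g_n$ thus has diameter at most $2^{-K}$ for every such $K$. So the maximizer is unique, which proves the first conclusion. Finally, (a), (b) and (d) give

$$
\int\min(p,q_n)\le\frac{3\eta}4+\|p-p^{(n)}\|_1+\|q_n-q_n^{(n)}\|_1\le\frac{3\eta}4+3\sum_K\kappa_K\le\eta. \qquad ∎
$$

*Proof of Corollary 2.2.* Admissible densities are dense in $L^1$: mix a smooth compactly supported density with a small multiple of $\lambda_0$. Given an admissible $\lambda_1$ and a small $\epsilon>0$, put

$$
\lambda(x)=(1-\epsilon)\lambda_1(x)+\epsilon\lambda_1(x_1,x_2-R),\qquad P_0=\lambda\,(1+\epsilon\cos\rho),\qquad \theta_{P_0}=0.
$$

The gain is a supremum of linear functionals, so $\Delta_0(\lambda)\le\Delta_0(\lambda_1)$. By Lemma 4.1(b) below, $G_{P_0}$ is bounded independently of $R$. The block that halves $x_2$ shows that $\Delta(\lambda)\to\infty$ as $R\to\infty$. So (L2) holds for large $R$.

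Here $1-\omega(P_0)=\epsilon/\pi$, and every profile satisfies

$$
\iint|P-\gamma|\ge\tfrac12\iint|P-\lambda_P|=1-\omega(P).
$$

Repeat the preceding proof with $\sum\kappa_K\le\epsilon/100$, replacing (d) by the requirement that the $L^1$ distance be at least $\epsilon/4$. The limit satisfies $\|p-q_n\|_1\ge\epsilon/5$ for all $n\ge1$, and $\|p-\lambda_1\|_1=O(\epsilon)$. ∎

## 4 Proof of Theorem 3.4

### 4.1 Proof strategy

*Step 1: Localization.* We take a best direction for $\lambda_P$. On most lines in that direction we place a cutoff, at points of positive margin.

*Step 2: Control of the next block.* We multiply the cutoff by a small, fast cosine. This creates a sharp peak in the gain and makes the optimal block oscillate.

*Step 3: Realization in the target.* We pull the correction back through the earlier blocks. The margin ensures that these blocks move by less than any power of the wavelength, so the correction reaches step $K+1$ intact.

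### 4.2 Preliminaries

**Lemma 4.1.**

- *(a) A density with finite second moment and $\Delta(f)=0$ equals $\gamma$.*
- *(b) There is an absolute constant $C_0$ such that $|\tilde g/g-1|\le\delta\le\frac12$ implies $|H(\tilde g)-H(g)|\le C_0\delta\,(H(g)+\mu_0)$.*
- *(c) On positive densities, $\Delta$ is lower semicontinuous for $\|\cdot\|_*$.*

*Proof.* Part (a) is due to [8], building on [9]. For completeness, the characteristic function $\chi$ satisfies $\partial_u\chi(\xi)=0$ and $\partial_u^2\chi(\xi)=-\chi(\xi)$ for unit $u\perp\xi$. The first identity gives $\chi(\xi)=\chi_0(|\xi|)$. The second gives $\chi_0'(r)=-r\chi_0(r)$.

For (b), the quantities $\mu_0$, $\mu_2$ and $\sigma^2=\mu_0^{-1}\min_t\int(a-t)^2g$ change by factors $1+O(\delta)$. Now use $2H=\mu_2-\mu_0-\mu_0\log\sigma^2$ and $\mu_2+\mu_0|\log\sigma^2|\le C(H+\mu_0)$.

Part (c) follows from Fatou's lemma in each fixed direction. ∎

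The uniform law minimizes the variance under a density bound, so $\sigma\ge\mu_0/(\sqrt{12}\|g\|_\infty)$. Therefore

$$
H(g)\le\tfrac12\mu_2+\mu_0\log\bigl(\sqrt{12}\,\|g\|_\infty/\mu_0\bigr). \tag{4.1}
$$

For functions bounded by a common $Ce^{-c\ell}$, the gain from the lines $|b|>R$ thus tends to zero uniformly as $R\to\infty$.

Call a sequence $(w_M)$ *negligible* if $(M^Aw_M)$ is tempered for every $A$. Two sequences of densities *differ negligibly* if the logarithm of their ratio is negligible.

**Lemma 4.2.**

- *(a) For an admissible family, $m,\sigma,1/\sigma$ are tempered in $b$, with $\theta$ as an additional parameter. Every derivative of $\Delta_\theta$ in the parameters is bounded.*
- *(b) Admissibility is preserved by blocks with tempered $m,\sigma,1/\sigma$, and by averaging over a parameter.*
- *(c) If the inputs to (a), or to the block operation in (b), differ negligibly, then so do the outputs.*

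*Proof.* (a) We have $\mu_0(b)\ge e^{-C'\ell(b)}$. For any $j$ and $A$, the integral of $|a|^je^{-V}$ over $|a|\ge(2+|b|)^A$ is at most $C_je^{-cA^2\ell(b)/2}$. Taking $A$ large shows that the conditional expectation $\mathbb E_b$ on a line preserves polynomial bounds.

For a derivative $\partial$ in $b$ or in a parameter,

$$
\partial\,\mathbb E_bw=\mathbb E_b\,\partial w-\operatorname{Cov}_b(w,\partial V).
$$

Hence $\mathbb E_b$ preserves temperedness. Integration by parts gives

$$
1=\mathbb E_b[(a-m)\partial_aV]\le\sigma\,(\mathbb E_b|\partial_aV|^2)^{1/2},
$$

which bounds $1/\sigma$ polynomially. Thus $m,\sigma,1/\sigma$ are tempered. The marginal $\mu_0$ and its derivatives decay faster than any power, so (2.1) can be differentiated under the integral.

(b) Such a block $T$ and its inverse are tempered, so $\ell\circ T$ is comparable to $\ell$. The logarithm of the Jacobian is tempered and is $O(\sqrt\ell)$. This proves the first claim. For the second, every derivative of the average is bounded by a polynomial times the average itself.

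(c) Fix $A$. Interpolate linearly between the two inputs $V,\theta,m,\sigma$, using a parameter in $[0,M^{-A}]$. The interpolating families satisfy the hypotheses of (a) and (b) uniformly in $M$. The outputs therefore have tempered derivatives in this parameter. Integrating, they differ by $M^{-A}$ times a tempered family. ∎

**Lemma 4.3.** *Let positive functions $f_N$ satisfy (L1). Suppose that $\theta_N\to\theta$ and $Nv_N\cdot u_{\theta_N}\to\varphi\in[-\infty,\infty]$. If $\varphi$ is infinite, then $\Delta_{\theta_N}(f_N)\to\Delta_\theta(\lambda_P)$. If $\varphi$ is finite, then $\theta=\theta_P$, and with matching orientations $\Delta_{\theta_N}(f_N)\to G_P(\varphi)$.*

*Proof.* By (4.1), it suffices to consider bounded $b$. On a line of direction $\theta_N$, the phase is $N(v_N\cdot u_{\theta_N})a+N(v_N\cdot v_{\theta_N})b$.

If $\varphi$ is infinite, averaging in $a$ shows that the line moments converge to those of $\lambda_P$, locally uniformly in $b$. If $\varphi$ is finite, they differ by $o(1)$ from those of $a\mapsto P(a,b,\rho+\varphi a)$ at $\rho=N(v_N\cdot v_{\theta_N})b$. Apply $H$ and average in $b$. ∎

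**Lemma 4.4.** *Let $h_N\to0$ weak-$*$ in $L^\infty(\mathbb R)$. On a compact interval, let $\psi_N\to\psi$ in $C^1$ with $\psi'\neq0$ almost everywhere, and let continuous $w_N$ converge uniformly. Then $\int(h_N\circ\psi_N)\,w_N\to0$.*

*Proof.* The integrands are uniformly bounded. After discarding a set of arbitrarily small measure, we are left with finitely many closed intervals on which $|\psi'|$ is bounded below. Change variables on each. The result pairs $h_N$ with weights that converge in $L^1(\mathbb R)$. ∎

The last lemma keeps the earlier blocks frozen.

**Lemma 4.5.** *Let $p$ be regular to depth $K$, put $f=p_K$, and use the coordinates of a direction $\theta$. Let $W\in C_c^\infty(\mathbb R^2)$ satisfy*

$$
|W|\le\delta f,\qquad \operatorname{mar}(\cdot,\theta)\ge\varepsilon>0\ \text{ on }\operatorname{supp}W,\qquad \delta\le\kappa\le\tfrac14,\qquad 4C_0\delta(1+D(p))\le\kappa\varepsilon. \tag{4.2}
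$$

*Let $h_k^M$ be the signed density whose image under $T_K\circ\cdots\circ T_{k+1}$ is $W\cos(Mb)$, and put*

$$
\tilde p^M=\Bigl(1-\int h_0^M\Bigr)p+h_0^M .
$$

*For large $M$, the density $\tilde p^M$ is regular to depth $K$. Conclusions 1 and 2 of Theorem 3.4 hold. The $K$th state of $\tilde p^M$ is $\bar f^M+W\cos(Mb)$, where $(\bar f^M)$ is an admissible family that differs negligibly from $f$.*

*Proof.* We show by induction that the $k$th state is $\bar p_k^M+h_k^M$, where $(\bar p_k^M)$ is admissible and differs negligibly from $p_k$. For $k=0$ this holds because $\int h_0^M=\int W\cos(Mb)$ is negligible. Conclusion 1 follows from $|h_0^M|\le\delta p$.

Assume the claim for $k-1$, and let $I=\{g_k\le\varepsilon/2\}$. The function $h_{k-1}^M$ has the form $w\cos(M\psi)$, with $w\in C_c^\infty$ and $\psi$ smooth, both independent of $M$. On the support of $w$, the level curves of $\psi$ have the directions $\vartheta_k$. By the margin condition these lie outside $I$. Hence $|u_\vartheta\cdot\nabla\psi|$ is bounded below there, uniformly for $\vartheta\in I$.

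Repeated integration by parts shows that the line moments of $h_{k-1}^M$ are negligible in $(\vartheta,b)$ for $\vartheta\in I$. They vanish for large $|b|$. Together with Lemma 4.2(c), this shows that on $I$ the gain and the functions $m,\sigma$ change negligibly.

For directions outside $I$, use $|h_{k-1}^M|\le2\delta\bar p_{k-1}^M$, Lemma 4.1(b) and $\Delta(p_{k-1})\le D(p)$. The gain increases by at most

$$
2C_0\delta(1+D(p))+o(1)\le\kappa\varepsilon/2+o(1)\le\kappa g_k+o(1).
$$

This proves the gap inequality. The old maximizer is unique and nondegenerate, so the same holds for the new one, and the two differ negligibly. Hence the new block differs negligibly from $T_k$.

By Lemma 4.2, the new block maps $\bar p_{k-1}^M$ to an admissible family that differs negligibly from $p_k$. It maps $h_{k-1}^M$ to $h_k^M$ plus a negligible function with uniformly bounded support, because each derivative of $h_{k-1}^M$ grows only polynomially in $M$. Absorbing this error into $\bar p_k^M$ completes the induction. ∎

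### 4.3 Main argument

*Proof of Theorem 3.4.* The proof has two stages. For a profile $Q$, write $Q^+$ for the profile obtained by standardizing each $Q(\cdot,\rho)$ in direction $\theta_Q$. It is admissible by Lemma 4.2.

#### Stage I: Construction of the correction

Write $\lambda=\lambda_P$, let $\theta$ maximize $\Delta_\theta(\lambda)$, and use the coordinates of $\theta$. By averaging, $G_P(\varphi)\to\Delta_{\theta_P}(\lambda)$ as $\varphi\to\infty$. Hence (L2) implies $\theta\ne\theta_P$. Lemma 4.3 and (L2) then give

$$
\Delta_\theta(f_N)\to\Delta(\lambda),\qquad \Delta(f_N)\to\Delta(\lambda). \tag{4.3}
$$

On each line, $f_N(\cdot,b)\to\lambda(\cdot,b)$ weak-$*$. The line moments converge locally uniformly in $b$.

The density $\lambda^+=S_\theta\lambda$ is admissible, so it is not $\gamma$. By Lemma 4.1(a), $d:=\Delta(\lambda^+)>0$. By Lemma 4.1(c), there is $\beta\in(0,\kappa)$ such that every positive density within $\beta$ of $\lambda^+$ in $\|\cdot\|_*$ has $\Delta>d/2$.

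**The cutoff.** Let $\mu_0,m,\sigma$ belong to $\lambda$, and put $z=(a-m(b))/\sigma(b)$. For almost every $b$ there are $a,\rho$ with $(a,b,\rho)\in O$ and $z\notin\{0,\pm1\}$. By the Vitali covering theorem, we can choose finitely many open boxes $A_i\times B_i\times E_i$ with the following properties:

- Their closures lie in $O$ and avoid $z\in\{0,\pm1\}$.
- The intervals $B_i$ are disjoint, and $B=\bigcup_iB_i$ satisfies $\int_{b\notin B}(2+b^2)\mu_0\,db<\beta/4$.

Let $\Gamma\ge0$ be smooth and positive exactly on these boxes. Define $\Gamma_N(x)=\Gamma(x,Nv_N\cdot x)$ and $\bar\Gamma=\int\Gamma\,d\rho$. On each line, $\Gamma_N\to\bar\Gamma$ weak-$*$. For small $\tau>0$, consider the profiles

$$
Q_N=f_N+\tau\Gamma_N\cos\rho,\qquad Q_\infty=\lambda+\tau\bar\Gamma\cos\rho,
$$

both with direction $\theta$. We claim that, for a sufficiently small fixed $\tau$ and all large $N$, the following hold.

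- **(A)** The function $W=\tau\Gamma_N$ satisfies (4.2) for $p=p^N$, with strict inequalities in the conditions on the margin and on $\delta$.
- **(B)** $G_{Q_N}(0)>\Delta(f_N)$, and $G_{Q_N}(\varphi)\le G_{Q_N}(0)-c\tau^2\min(\varphi^2,1)$ for some $c>0$.
- **(C)** $\sup_\varphi G_{Q_N^+}(\varphi)<d/2<\Delta(\lambda_{Q_N^+})$.
- **(D)** $\omega(Q_N^+)<\omega(P)+\kappa$.

**Verification of (A).** On the support of $\Gamma_N$, conditions (L1) and (L3) bound $f_N$ and the margin below, independently of $\tau$ and of large $N$. We may therefore take $\delta=O(\tau)$. Since $D(p^N)$ is bounded, (A) holds for small $\tau$.

**Verification of (B).** Expanding $-\frac12\mu_0\log\sigma^2$ shows that the quadratic Taylor term of $H(g+h)$ in the moments of $h$ is

$$
\frac1{2\mu_0}\Bigl(\int zh\Bigr)^2+\frac1{4\mu_0}\Bigl(\int(z^2-1)h\Bigr)^2,
$$

where $\mu_0$ and $z$ belong to $g$. Apply this with $g=f_N(\cdot,b)$ and $h=\tau\Gamma_N\cos(\rho+\varphi a)$. The linear term has mean zero in $\rho$. Hence

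$$
G_{Q_N}(\varphi)=\Delta_\theta(f_N)+\tau^2U_N(\varphi)+r_N(\varphi),
$$

$$
U_N(\varphi)=\int\frac1{\mu_{0,N}}\Bigl(\frac14\Bigl|\int z_N\Gamma_Ne^{i\varphi a}da\Bigr|^2+\frac18\Bigl|\int(z_N^2-1)\Gamma_Ne^{i\varphi a}da\Bigr|^2\Bigr)db .
$$

The remainder $r_N$ is even, as the substitution $\rho\mapsto-\rho$ shows. The relevant moments stay in a compact subset of the domain of $H$, and $\Gamma_N$ is uniformly bounded with uniformly bounded support. So $|r_N|+|r_N''|\le C\tau^3$, uniformly in $\varphi$ and in large $N$.

Each line meets at most one box. For large $N$, both $z_N\Gamma_N$ and $(z_N^2-1)\Gamma_N$ therefore have constant sign on each line. Both moduli in $U_N$ are thus largest at $\varphi=0$.

For $b$ in a fixed compact subinterval of $B$, the function $w=|z_N|\Gamma_N$ is uniformly bounded, is supported in a fixed interval, and has integral bounded below. Within that interval, the set where $1-\cos(\varphi a+\alpha)<t\min(\varphi^2,1)$ has length $O(\sqrt t)$, uniformly in $\varphi$ and $\alpha$. Taking $t$ small gives

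$$
\int w-\Bigl|\int we^{i\varphi a}\Bigr|=\min_\alpha\int w\,\bigl(1-\cos(\varphi a+\alpha)\bigr)\ge c'\min(\varphi^2,1).
$$

Consequently $U_N(0)\ge2c$ and $U_N(0)-U_N(\varphi)\ge2c\min(\varphi^2,1)$ for some $c>0$. Also $|r_N(\varphi)-r_N(0)|\le 2C\tau^3\min(\varphi^2,1)$. Taking $\tau$ small and then using (4.3) proves (B).

**Verification of (C).** Let $m_N,\sigma_N$ and $m_\infty,\sigma_\infty$ be the functions of $(b,\rho)$ that standardize $Q_N$ and $Q_\infty$. For each $b$, the former converge to the latter in $C^1(\mathbb T)$. On $B\times\mathbb T$, these functions and $1/\sigma_N$ are uniformly bounded. Together with (L1), this justifies dominated convergence below.

Fix $b\in B$. Since $\int z\bar\Gamma\,da\ne0$, the function $m_\infty$ is not constant in $\rho$. For all but at most one $a$, the analytic function

$$
\rho\mapsto\sigma_\infty(\rho)\,a+m_\infty(\rho) \tag{4.4}
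$$

is therefore nonconstant, and its derivative is nonzero almost everywhere. Up to an error tending to zero locally uniformly, $Q_N^+-Q_\infty^+$ equals

$$
\sigma_N\cdot\bigl[(f_N-\lambda)+\tau(\Gamma_N-\bar\Gamma)\cos\rho\bigr](\sigma_Na+m_N,b).
$$

Lemma 4.4, applied in the variable $\rho$, gives

$$
\lambda_{Q_N^+}\to\lambda_{Q_\infty^+}\quad\text{almost everywhere on }\{b\in B\}. \tag{4.5}
$$

We also claim that, for every $b\in B$, every $\rho$, and every real sequence $\varphi_N$,

$$
\int a^j\,(Q_N^+-Q_\infty^+)(a,b,\rho+\varphi_Na)\,da\to0,\qquad j=0,1,2. \tag{4.6}
$$

It suffices to treat two cases.

*Case 1: $\varphi_N\to\varphi\in\mathbb R$.* The function $a\mapsto\sigma_\infty(\rho+\varphi a)\,a+m_\infty(\rho+\varphi a)$ is analytic and unbounded, hence nonconstant. Apply Lemma 4.4 on large bounded intervals.

*Case 2: $|\varphi_N|\to\infty$.* Replace $a$ by $a+r/\varphi_N$ and average over $r\in[0,2\pi]$. This leaves the integral unchanged. Fix a nonexceptional $a$. Along any subsequence on which $\rho+\varphi_Na$ converges in $\mathbb T$, the argument of $f_N-\lambda$ converges in $C^1$, as a function of $r$, to a translate of (4.4). By Lemma 4.4, the integral in $r$ tends to zero. Dominated convergence in $a$ proves (4.6).

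On lines with $b\notin B$, both profiles are standardized and independent of $\rho$, so these lines contribute nothing to $G$. Therefore (4.6) gives $G_{Q_N^+}\to G_{Q_\infty^+}$ uniformly in $\varphi$. As $\tau\to0$, $Q_\infty^+\to\lambda^+$ locally uniformly, with a common envelope, and $H$ vanishes on every line of $\lambda^+$ in direction $\theta$. Hence $\sup_\varphi G_{Q_\infty^+}\to0$. This proves the first inequality in (C).

On $\{b\notin B\}$, both $\lambda_{Q_N^+}$ and $\lambda^+$ have conditional second moment one. For large $N$, this set contributes less than $\beta/2$ to their distance in $\|\cdot\|_*$. With (4.5), we obtain for small $\tau$ and large $N$

$$
\|\lambda_{Q_N^+}-\lambda^+\|_*<\beta. \tag{4.7}
$$

The choice of $\beta$ gives the second inequality in (C).

**Verification of (D).** Let $\lambda_{N,\rho}$ be the image of $\lambda$ under the block that standardizes $Q_N(\cdot,\rho)$. Blocks preserve $L^1$ distances, so

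$$
\|Q_N^+(\cdot,\rho)-\lambda_{N,\rho}\|_1=\|f_N-\lambda\|_1+O(\tau)=2\bigl(1-\omega(P)\bigr)+O(\tau)+o(1).
$$

By Scheffé's lemma, $\int\|\lambda_{N,\rho}-\lambda^+\|_1\,d\rho\to0$ when first $N\to\infty$ and then $\tau\to0$. Using (4.7), for small $\tau$ and large $N$,

$$
2\bigl(1-\omega(Q_N^+)\bigr)=\iint|Q_N^+-\lambda_{Q_N^+}|\ge2\bigl(1-\omega(P)\bigr)-2\beta .
$$

Since $\beta<\kappa$, this proves (D).

**A generic direction.** Fix such a $\tau$ and any sufficiently large $N$. Put $p=p^N$, $f=f_N$, $W=\tau\Gamma_N$ and $Q=Q_N$.

For each $k$ and $x$, the map $\theta'\mapsto\vartheta_k(x,\theta')$ is a bijection. The sets $\{x:\vartheta_k(x,\theta')=\theta_k\}$ are therefore disjoint for different $\theta'$. So, for all but countably many $\theta'$, the open set

$$
\Omega=\{x:\operatorname{mar}(x,\theta')>0\}
$$

has full measure.

Keep $f$ and $W$ fixed as functions on the plane, and vary the direction of $Q$. The even function $G_Q$ and its first two derivatives vary continuously, uniformly in $\varphi$. The profile $Q^+$ varies locally uniformly, with a common envelope. Hence (A)–(D) persist under a small change of direction, with a smaller $c$. We replace $\theta$ by a nearby direction for which $\Omega$ has full measure.

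#### Stage II: Realization by the greedy run

Define $\tilde p^M$ by Lemma 4.5 and set $\tilde P=Q^+$. That lemma and (D) give the three numbered conclusions. Since $\tilde p^M\le2p$, the values $D(\tilde p^M)$ are bounded. It remains to prove regularity at step $K+1$ and (L1)–(L3).

**Regularity.** The $K$th state is $f^M=\bar f^M+W\cos(Mb)$, which satisfies (L1) with profile $Q$. Let $(a',b')$ be the coordinates of $\theta+\varphi/M$. On bounded sets,

$$
Mb=Mb'+\varphi a'+O(1/M),
$$

and the error has the same bound after any differentiation in $a',b',\varphi$. The line moments of $f^M$ therefore have the form $\mu^M(b',\varphi,Mb')$. Here $\mu^M(b',\varphi,\rho)$ converges in $C^\infty_{\rm loc}$ to the moments of $a\mapsto Q(a,b',\rho+\varphi a)$.

Only bounded $b'$ contribute to the difference between the gains of $f^M$ and $\bar f^M$. Averaging in $b'$, and applying Lemma 4.2 to $\bar f^M$, gives

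$$
\Delta_{\theta+\varphi/M}(f^M)\to G_Q(\varphi)\quad\text{in }C^2_{\rm loc}(\mathbb R).
$$

By Lemma 4.3 and (B), every sequence of maximizers $\theta^M$ satisfies $M(\theta^M-\theta)\to0$. Since $G_Q''(0)<0$, the maximizer is unique and nondegenerate for large $M$.

Lemma 4.3 and (B) also show that, for every $c_1>0$, there is $\varepsilon_1>0$ such that for large $M$

$$
\tilde g_{K+1}^M(\vartheta)\ge\varepsilon_1\quad\text{whenever }|\vartheta-\theta^M|\ge c_1/M. \tag{4.8}
$$

**Conditions (L1) and (L2).** Let $m(b,\rho)$ and $\sigma(b,\rho)$ standardize $Q$. In the coordinates of $\theta^M$, the inverse of the new block is

$$
(a,b)\mapsto\bigl(\sigma^M(b,Mb)\,a+m^M(b,Mb),\ b\bigr), \tag{4.9}
$$

where $(m^M,\sigma^M)\to(m,\sigma)$ in $C^\infty_{\rm loc}$. For large $|b|$ these functions belong to $\bar f^M$. Hence $m^M,\sigma^M,1/\sigma^M$ obey polynomial bounds uniform in $M$. The new state therefore satisfies (L1) with profile $Q^+$ and vectors $v_{\theta^M}$. Condition (L2) is (C).

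**Condition (L3).** If $m$ and $\sigma$ were independent of $\rho$ on every line, then $G_Q(0)$ would equal $\Delta_\theta(f)$, contrary to (B). So there is an open interval $\tilde J$ of values of $b$ for which $(m,\sigma)$ is nonconstant in $\rho$. Define

$$
\tilde O=\bigl\{(a,b,\rho):\ b\in\tilde J,\quad a\,\partial_\rho\sigma+\partial_\rho m\ne0,\quad(\sigma a+m,b)\in\Omega\bigr\}.
$$

This set is open. It has full measure in $\{b\in\tilde J\}\times\mathbb T$, by analyticity in $\rho$ and Fubini's theorem.

Fix a compact $E\subset\tilde O$ and a direction $\theta'\ne\theta$. In the coordinates of $\theta^M$, the vector $u_{\theta'}=(w_1,w_2)$ has $|w_2|$ bounded below. At a point $x$ with $(x,Mv_{\theta^M}\cdot x)\in E$, the derivative of (4.9) maps this vector to

$$
\bigl(Mw_2\,(a\,\partial_\rho\sigma+\partial_\rho m+o(1)),\ w_2\bigr).
$$

The direction of this vector differs from $\theta^M$ by an angle between $c_1/M$ and $C_1/M$, for constants depending on $E$. The lower bound and (4.8) give a uniform positive gap at step $K+1$.

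For the earlier steps, the upper bound shows that the pulled-back direction tends to $\theta$. For large $M$, its base point stays in a compact subset of $\Omega$, where the margin of $p$ in direction $\theta$ is bounded below. The first $K$ blocks converge in $C^1_{\rm loc}$, and $\tilde g_k^M\ge(1-\kappa)g_k-o(1)$. The gaps at steps $k\le K$ are therefore bounded below as well. This proves (L3) and completes the proof. ∎

## 5 Conclusion

Exact greedy training of affine coupling flows can fail to converge in KL divergence and in total variation, even for a continuous positive target whose optimal blocks are smooth and unique. Each block removes the largest error available to it, while moving the remaining error to a scale that the next block has little incentive to correct.

Several questions remain. Our limiting target is only shown to be continuous, and we do not know whether convergence can fail for smooth or log-concave targets. The construction also relies on predicting each rotation, so it does not decide the case of random rotations. Higher dimensions, clipped scales and rules that retrain earlier blocks require further arguments.
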